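# A sharp memory threshold for structural break detection in stochastic regression with a rough baseline

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests for a break in the conditional mean or variance of a nonparametric regression whose $d$-dimensional regressor is stationary and has long memory. The break is $s$-smooth and occurs at an unknown date in the middle half of the sample. The functions before the break are only $\alpha$-smooth, and may be merely bounded. The conditional density of the regressor is bounded and nondegenerate. Its predictive dependence coefficients, measured in a Hölder norm of order $\gamma\le1$, are $O(i^{-\kappa})$ with $1/2<\kappa<1$. We prove that the sup-norm detection rate of independent data is attainable if and only if $\kappa\ge1-(\alpha+\gamma)/d$ or $\alpha\ge sd/(2s+d)$. When both conditions fail we find the minimax exponent, provided that the regressor may react to past errors or that $\alpha=0$. The tests need two error moments for the mean and four for the variance. The lower bound constructs a stationary regressor whose selective returns to earlier states imitate a break.

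## 1. Introduction

Whether a regression relationship has stayed the same over time is a basic question of time series analysis. For parametric models there is a mature theory (Andrews, 1993; Bai and Perron, 1998). Song (2026) reviews nonparametric change-point methods. For nonparametric regression, Vogt (2015) and Mohr and Neumeyer (2020) tested the stability of the conditional mean, and Mohr and Neumeyer (2021) treated the conditional variance. These tests assume smooth regression functions and weakly dependent data.

Long memory in the regressor has been studied for the location-scale model
$$
Y_t=\mu(X_t)+\sigma(X_t)\epsilon_t
$$
by Zhao and Wu (2008) and Wishart and Kulik (2010), among others. Roy, Podder and Deb (2024) proposed break tests for this model, based on the largest difference between kernel estimates from two segments. Their theory concerns a scalar regressor and four times differentiable $\mu$ and $\sigma$. When the dependence coefficients decay like $i^{-\kappa}$, it requires $\kappa>17/26$. They also suggest an extension to vector regressors.

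It is natural to ask how much memory a break test can really tolerate. The answer must involve smoothness. The object of a test is the *difference* between two regression functions, and the function before the break, which we call the baseline, is a nuisance. With independent and identically distributed (iid) regressors, even a merely bounded baseline cancels between the segments. With long memory the segments explore the state space differently, and a rough baseline can turn that discrepancy into a spurious break.

The closest results concern a smooth contrast between rough regression functions in independent samples (Gao and Han, 2020; Kennedy et al., 2024; see also Robins and Ritov, 1997). We know of no such result for long-memory regressors, and of no lower bound for break detection in terms of the memory of the regressor.

This paper gives matching upper and lower bounds. Let the break have smoothness $s$ and the baseline smoothness $\alpha\le s$. Let the regressor be stationary, with a bounded and nondegenerate conditional density. We measure its dependence in a norm of order $\gamma\in[0,1]$, where $\gamma=1$ corresponds to the measure of Roy et al. For break dates in the middle half of the sample, the iid detection rate $(\log n/n)^{s/(2s+d)}$ is attainable **if and only if**
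$$
\kappa\ge 1-\frac{\alpha+\gamma}{d}\qquad\text{or}\qquad \alpha\ge\frac{sd}{2s+d}. \tag{1}
$$
This holds for the mean and for the variance, whether or not the regressor may react to past errors. If it may, or if $\alpha=0$, the minimax rate is $n^{-e+o(1)}$, where
$$
e=\min\left[\frac{s}{2s+d},\ \max\left\{\frac{s}{2s+d}\Big(2\kappa-1+\frac{2(\alpha+\gamma)}{d}\Big),\ \frac{\alpha}{d}\right\}\right]. \tag{2}
$$

For example, take $\gamma=1$ and a merely bounded baseline. In dimensions one and two, every $\kappa>1/2$ permits the iid rate. From dimension three on, there is a threshold at $\kappa=1-1/d$, below which every test loses a power of $n$.

Section 2 sets out the framework. Section 3 presents the estimates, the tests and the lower bounds, and Section 4 concludes. All proofs are in the supplementary material.

## 2. Mathematical framework

**Notations.** Let $\mathcal X=[0,1]^d$. We write $\|\cdot\|_\infty$ for the supremum norm on $\mathcal X$ and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. For $a>0$, the class $\mathcal C^a(L)$ contains the functions on $\mathcal X$ whose derivatives of order below $a$ are bounded by $L$, and whose derivatives of order $\lceil a\rceil-1$ are Hölder with exponent $a-\lceil a\rceil+1$ and constant $L$. The class $\mathcal C^0(L)$ contains all measurable functions bounded by $L$. The average of a function $u$ over a cube $B$ is $\bar u_B$.

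We observe $(X_t,Y_t)$, $t=1,\dots,n$, from
$$
Y_t=\mu_1(X_t)+\Delta_\mu(X_t)\mathbb I\{t>\tau^\mu\}+\big[\sigma_1^2(X_t)+\Delta_\sigma(X_t)\mathbb I\{t>\tau^\sigma\}\big]^{1/2}\epsilon_t .
$$
The pair $(X_t,\epsilon_t)\in\mathbb R^d\times\mathbb R$ is a time-invariant measurable function of iid innovations $(\dots,\eta_{t-1},\eta_t)$, which generate $\mathcal F_t$. Observations with $X_t\notin\mathcal X$ are not used. Fix constants $A\ge4$, $L\ge2$ and a sequence $\varpi_k\to0$.

**Assumption 1.** The error $\epsilon_t$ is independent of $(\mathcal F_{t-1},X_t)$, with mean zero and variance one. For results on the variance, $E\epsilon_t^4\le A$.

The regressor may thus depend on past errors. We call it *exogenous* if the processes $\{X_t\}$ and $\{\epsilon_t\}$ are independent.

Let $P_0Z=E(Z\mid\mathcal F_0)-E(Z\mid\mathcal F_{-1})$. For a random function $Z$ on $\mathcal X$ and $\gamma\in[0,1]$, put
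$$
\|Z\|_{(\gamma)}=\sup_x\|Z(x)\|_2+\sup_{x\ne y}\frac{\|Z(x)-Z(y)\|_2}{|x-y|^\gamma}.
$$

**Assumption 2.** Given $\mathcal F_{t-1}$, the regressor $X_t$ has a density $f_t\le A$ on $\mathcal X$. The marginal density $f=Ef_t$ satisfies $f\ge1/A$ and $\|f\|_{(\gamma)}\le A$. For some $\kappa\in(1/2,1)$,
$$
\theta_i:=\|P_0f_i\|_{(\gamma)}\le Ai^{-\kappa},\qquad i\ge1 .
$$
Finally, $\xi_t=\operatorname{ess\,inf}_{\mathcal X}f_t$ satisfies $P(\xi_1+\dots+\xi_k<k/A)\le\varpi_k$.

The $\theta_i$ are predictive dependence coefficients in the sense of Wu (2005). For $d=\gamma=1$ they are bounded by those of Roy et al. The upper bound on $f_t$ and the condition on $\xi_t$ are additional to their assumptions. By the ergodic theorem, the latter holds for suitable $A$ and $\varpi_k$ whenever $E\xi_0>0$. Section S1 verifies Assumption 2 for long-memory linear processes.

**Assumption 3.** For some $s>0$ and $0\le\alpha\le s$, we have $\mu_1,\sigma_1^2\in\mathcal C^\alpha(L)$ and $\Delta_\mu,\Delta_\sigma\in\mathcal C^s(L)$. The unknown dates $\tau^\mu,\tau^\sigma$ lie in $[n/4,3n/4]$.

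Let $\Delta$ stand for either $\Delta_\mu$ or $\Delta_\sigma$. We test
$$
H_0:\Delta=0\qquad\text{against}\qquad H_1:\|\Delta\|_\infty\ge\rho ,
$$
and the other function may break under either hypothesis. The minimax risk is
$$
\mathcal R_n(\rho)=\inf_\phi\Big\{\sup_{H_0}E\phi+\sup_{H_1}E(1-\phi)\Big\}.
$$
Here $\phi$ ranges over all tests, and the suprema range over all models satisfying Assumptions 1–3 with the given constants. We write $\mathcal R_n^{\rm ex}$ for the risk when only exogenous regressors are admitted, so that $\mathcal R_n^{\rm ex}\le\mathcal R_n$. Constants $C$ depend only on the constants in the assumptions.

## 3. Theory

Define $\rho_n^\circ=(\log n/n)^{s/(2s+d)}$, $\ell_n=(\log n/n)^{1/d}$ and
$$
\rho_n=\max\left[\rho_n^\circ,\ \min\left\{\big(n^{1/2-\kappa}\ell_n^{\alpha+\gamma}\big)^{2s/(2s+d)},\ \ell_n^\alpha\right\}\right]. \tag{3}
$$

### 3.1 Estimates of the break

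We use two spatial scales. The baseline is removed on very small cubes, and the results are averaged over larger cubes suited to the break.

Let $\mathcal P$ be the space of polynomials of degree at most $\lceil s\rceil$. On a cube $Q$, give it the inner product $\langle p,q\rangle=|Q|^{-1}\int_Qpq$, with norm $\|\cdot\|$. Let $K_x\in\mathcal P$ satisfy $\langle K_x,p\rangle=p(x)$ for all $p\in\mathcal P$. The number $D=\sup_{x\in Q}K_x(x)\ge1$ does not depend on $Q$.

Put $k=\lfloor n/8\rfloor$ and $m=\lceil\log n\rceil$. Partition $\mathcal X$ into dyadic cubes $B$, called *windows*, of side $h\in[\rho_n^{1/s},2\rho_n^{1/s})$. Partition these into dyadic cubes $Q$, called *cells*, with the smallest side $\ell$ such that $k\ell^d\ge40ADm$. Then $\ell\asymp\ell_n=o(h)$.

Consider a block of $k$ consecutive times, relabelled $1,\dots,k$. In each cell, start from the constant polynomial $r_0=1$ and set
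$$
w_t=\frac{r_{t-1}}{2D+m\|r_{t-1}\|^{1/2}},\qquad r_t=r_{t-1}-\mathbb I\{X_t\in Q\}\,w_t(X_t)K_{X_t}. \tag{4}
$$
For responses $V_t$, let $[V_t]$ denote $V_t$ clipped to $[-1/\rho_n,1/\rho_n]$. Define
$$
\widehat V_Q=\sum_{t=1}^k\mathbb I\{X_t\in Q\}\,w_t(X_t)[V_t],
$$
and let $\widehat V_B$ be the average of $\widehat V_Q$ over $Q\subset B$.

Recursion (4) is a Kaczmarz iteration (Strohmer and Vershynin, 2009). Predictable weights of this kind were used for adaptive linear models by Deshpande et al. (2018). Our step size makes the weights integrate polynomials almost exactly while keeping their total variation in time of order $1/m$. The second property is what controls the effect of long memory.

Let $\mathcal T_-$ be the first $k$ times. Let $\mathcal T_+$ and $\mathcal T_{++}$ be the last two blocks of length $k$, in that order. With $V_t=Y_t$, choose measurably
$$
\widehat\Delta_\mu\in\operatorname*{argmin}_{u\in\mathcal C^s(L)}\ \max_B\big|\bar u_B-\{\widehat V_B(\mathcal T_+)-\widehat V_B(\mathcal T_-)\}\big|.
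$$
Define $\widehat\Delta_\sigma$ in the same way, using $V_t=Y_t^2$ on $\mathcal T_-$ and $V_t=\{Y_t-\widehat\Delta_\mu(X_t)\}^2$ on $\mathcal T_{++}$.

**Theorem 1.** *Under Assumptions 1–3, for all large $n$ and all $z>0$, both estimates satisfy*
$$
P\big(\|\widehat\Delta-\Delta\|_\infty>z\rho_n\big)\le\pi_n(z):=Cz^{-2}+3\varpi_k+C/n .
$$

### 3.2 Test of presence of a structural break

Reject $H_0$ when $\|\widehat\Delta\|_\infty>z\rho_n$. The following is immediate from Theorem 1.

**Corollary 1.** *Under Assumptions 1–3 and for large $n$, this test has size at most $\pi_n(z)$, and power at least $1-\pi_n(z)$ when $\|\Delta\|_\infty\ge3z\rho_n$. The band $\widehat\Delta\pm z\rho_n$ has simultaneous coverage at least $1-\pi_n(z)$. In particular, $\mathcal R_n(z_n\rho_n)\to0$ whenever $z_n\to\infty$.*

### 3.3 Lower bounds and the memory threshold

**Theorem 2.** *There is $c_0>0$ such that the following statements hold for both testing problems, even if the errors are known to be standard Gaussian.*

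*(a) $\mathcal R_n^{\rm ex}(c_0\rho_n^\circ)\to1$.*

*(b) For every $\iota>0$, we have $\mathcal R_n(\rho)\to1$ if*
$$
\rho\le\min\left\{\big(n^{1/2-\kappa-(\alpha+\gamma)/d}\big)^{2s/(2s+d)}(\log n)^{-2},\ n^{-\alpha/d-\iota}\right\}.
$$

Part (a) is the classical bound (see Lepski and Tsybakov, 2000). For part (b) we draw a rough baseline at random, as in Robins et al. (2009), and build a stationary regressor that occasionally changes its behaviour in one window. During such an episode it prefers places where the baseline is higher than earlier observations suggested. To an observer who does not know the baseline, this selection looks like an upward shift. Rare regime changes are a familiar source of apparent long memory (Diebold and Inoue, 2001). The new step is a selection rule that reproduces the whole joint law of the data under a break, up to a negligible event.

This rule uses past errors. The next result shows that exogeneity does not move the threshold.

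**Theorem 3.** *For both testing problems:*

*(a) If $\alpha=0$, Theorem 2(b) holds with $\mathcal R_n^{\rm ex}$ in place of $\mathcal R_n$.*

*(b) If (1) fails, there is $\iota>0$ such that $\mathcal R_n^{\rm ex}(n^{-s/(2s+d)+\iota})\to1$.*

**Corollary 2.** *Consider either testing problem under Assumptions 1–3.*

*(a) We have $\mathcal R_n(z_n\rho_n^\circ)\to0$ for every $z_n\to\infty$ if and only if (1) holds. The same is true of $\mathcal R_n^{\rm ex}$.*

*(b) With $e$ as in (2), $\mathcal R_n(n^{-e+\iota})\to0$ and $\mathcal R_n(n^{-e-\iota})\to1$ for every $\iota>0$. The same is true of $\mathcal R_n^{\rm ex}$ when $\alpha=0$.*

There are thus three regimes. Under (1), memory does not affect the rate. In the second regime, the rate is that of $n^{2\kappa-1+2(\alpha+\gamma)/d}$ independent observations. For instance, $d=4$, $\gamma=1$, $\alpha=0$ and $\kappa=0.7$ give an effective sample size of $n^{0.9}$. In the third regime the loss stops at $n^{-\alpha/d}$, the variation of the baseline between neighbouring observations.

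In independent samples, the optimal rates for very rough nuisance functions come from pairs of points much closer than the typical spacing $n^{-1/d}$ (Gao and Han, 2020; Kennedy et al., 2024). In the cases covered by Corollary 2(b), an estimate that works at essentially the typical spacing already has the optimal exponent.

## 4. Concluding remarks

The memory that a break test can tolerate is determined by the dimension and by the combined smoothness of the baseline and of the conditional density. Condition (1) is necessary and sufficient for the iid rate, including on its boundary.

Several points remain open. Our bounds match up to constants under (1), up to logarithmic factors in the interior of the second regime, and up to $n^{o(1)}$ elsewhere. For exogenous regressors with $\alpha>0$ we have found the threshold but not the exponent below it. The tests use the constants of the model class and are conservative. We have not treated $\gamma>1$ or the estimation of the break date. Finally, the regressor is stationary under both hypotheses, which excludes autoregressions whose law changes at the break.

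# Supplementary materials

## S1. A note on the dependence assumption

Let $Z^*$ be obtained from $Z$ by replacing $\eta_0$ with an independent copy. Since $P_0Z=E(Z-Z^*\mid\mathcal F_0)$,
$$
\|P_0Z\|_2\le\|Z-Z^*\|_2 . \tag{S1}
$$
Now let $X_t=\eta'_t+W_{t-1}$, where $W_{t-1}=\sum_{i\ge1}a_i\eta'_{t-i}$ and the matrices $a_i$ are $O(i^{-\kappa})$. Suppose that $\eta'_t$, a component of $\eta_t$, is centred with finite variance and has a positive density $\psi$ with bounded derivatives of orders zero to two. Then $f_t(x)=\psi(x-W_{t-1})$, and (S1) gives $\theta_i=O(i^{-\kappa})$ with $\gamma=1$. Also $\xi_t>0$, and $f$ is Lipschitz with $f\ge E\xi_0$. So Assumption 2 holds for suitable $A$ and $\varpi_k$.

## S2. Proofs

Throughout, $n$ is large. We begin with three lemmas on a single block.

**Lemma 1.** *In every cell $Q$,*
$$
\sup_Q|w_t|\le C/m,\qquad \sup_Q|w_{t+1}-w_t|\le Cm^{-2}\,\mathbb I\{X_t\in Q\},
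$$
$$
\sum_{t=1}^k\mathbb I\{X_t\in Q\}\,w_t(X_t)p(X_t)=\langle1-r_k,p\rangle\quad\text{for }p\in\mathcal P. \tag{S2}
$$
*On an event $\Omega$ of probability at least $1-\varpi_k-C/n$, every cell has at most $Cm$ visits and $\|r_k\|\le1/n$.*

**Proof.** Identity (S2) follows by summing (4). Note that $\sup_Q|p|\le\sqrt D\|p\|$ on $\mathcal P$. Write $u=\|r_{t-1}\|$, $\varsigma=(2D+m\sqrt u)^{-1}$ and
$$
z_t=\mathbb I\{X_t\in Q\}\,r_{t-1}(X_t)^2/u^2\in[0,D].
$$
As $\varsigma D\le1/2$,
$$
\|r_t\|^2\le u^2(1-\varsigma z_t),\qquad \|r_t-r_{t-1}\|\le\varsigma Du\le u/2 .
$$
Hence $0<u\le1$ and $\|w_t\|=\varsigma u\le1/m$. The derivative of the map $r\mapsto r/(2D+m\|r\|^{1/2})$ has norm at most $(2D+m\|r\|^{1/2})^{-1}$. This is at most $2\varsigma$ on the segment from $r_{t-1}$ to $r_t$. So a visit changes $w_t$ by at most $2\varsigma^2Du\le2D/m^2$ in norm.

The function $\Psi(u)=2D\log u+2m\sqrt u$ is increasing and concave, and $u\Psi'(u)=1/\varsigma$. Since $\|r_t\|\le u(1-\varsigma z_t/2)$, we get $\Psi(\|r_t\|)\le\Psi(u)-z_t/2$. Therefore
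$$
2D\log\|r_k\|\le2m-\tfrac12\textstyle\sum_tz_t .
$$
Next, $E(z_t\mid\mathcal F_{t-1})\ge\xi_t\ell^d$, and $\exp(-x)\le1-x/2$ on $[0,1]$. Thus
$$
E\exp\Big\{-\frac1D\sum_tz_t+\frac{\ell^d}{2D}\sum_t\xi_t\Big\}\le1 .
$$
By the choice of $\ell$, the event $\{\sum\xi_t\ge k/A,\ \sum z_t\le10Dm\}$ has probability at most $\exp(-10m)$. If $\sum z_t>10Dm$, then $\|r_k\|\le\exp(-m)\le1/n$.

Each visit has conditional probability at most $A\ell^d$. Chernoff's bound therefore limits the number of visits to $3Ak\ell^d\le Cm$, except with probability $n^{-2}$. There are at most $n$ cells. ∎

**Lemma 2.** *Let $Z_t(x,y)=f_t(x)/f(x)-f_t(y)/f(y)$ and $S(x,y)=\max_{j\le k}|\sum_{t=1}^jZ_t(x,y)|$. Then $\|S(x,y)\|_2\le C|x-y|^\gamma n^{3/2-\kappa}$.*

**Proof.** The argument is that of Wu (2007). The $Z_t$ are stationary, centred and predictable, and $\|P_0Z_i\|_2\le C|x-y|^\gamma i^{-\kappa}$. Orthogonality of the projections gives
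$$
\Big\|\sum_{t=1}^jZ_t\Big\|_2^2\le C|x-y|^{2\gamma}\Big(j\cdot j^{2-2\kappa}+j^2\sum_{i\ge j}i^{-2\kappa}\Big)\le C|x-y|^{2\gamma}j^{3-2\kappa}.
$$
Every partial sum is a sum over at most one dyadic interval of each length. Hence
$$
\|S(x,y)\|_2\le C|x-y|^\gamma\sum_{i:\,1\le2^i\le k}(k/2^i)^{1/2}\,2^{i(3/2-\kappa)}.
$$
The claim follows because $\kappa<1$. ∎

**Lemma 3.** *Let $V_t$ be $\mathcal F_t$-measurable. Suppose that, on $\{X_t\in\mathcal X\}$,*
$$
E(V_t\mid\mathcal F_{t-1},X_t)=g(X_t)+\Delta(X_t)+e_t,\qquad E(V_t^2\mid\mathcal F_{t-1},X_t)\le C,
$$
*where $g\in\mathcal C^\alpha(C)$ and $\Delta\in\mathcal C^s(L)$ are nonrandom, and put $e_t=0$ otherwise. There are numbers $\Lambda_B(g)$, the same for every block, such that*
$$
\max_B|\widehat V_B-\Lambda_B(g)-\bar\Delta_B|\le z\rho_n+C\max_t|e_t|
$$
*with probability at least $1-Cz^{-2}-\varpi_k-C/n$.*

**Proof.** We may assume that $z$ exceeds a large constant. On each cell, let $\Pi g$ be the projection of $g$ on $\mathcal P$ in $L^2(Q,f)$, and put $g^\perp=g-\Pi g$. Since $1/A\le f\le A$, the projection has norm at most $A\sqrt D$ for the supremum norm. Taylor approximation then gives $|g^\perp|\le C\ell^\alpha$. Let $\Lambda_B(g)$ be the average of $\Pi g$ over $B$. By stationarity it does not depend on the block.

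Put $\tilde V_t=[V_t]-E([V_t]\mid\mathcal F_{t-1},X_t)$. Clipping changes the conditional mean by at most $C\rho_n$, so
$$
[V_t]=\tilde V_t+(g^\perp+\Pi g+\Delta)(X_t)+e_t+O(\rho_n).
$$
On $\Omega$, the absolute weights used in a cell sum to at most $C$. Apply (S2) to $\Pi g$ and to a Taylor polynomial of $\Delta$, whose remainder is $O(\ell^s)=O(\rho_n)$. On $\Omega$ this gives
$$
\widehat V_B=\Lambda_B(g)+\bar\Delta_B+M_B+\Gamma_B+O\big(\rho_n+\max_t|e_t|\big),
$$
where
$$
\Gamma_B=(\ell/h)^d\sum_{Q\subset B}\sum_t\int_Qw_tg^\perp f_t,
$$
$$
M_B=(\ell/h)^d\sum_{Q\subset B}\sum_t\mathbb I\{X_t\in Q\}\,w_t(X_t)\{\tilde V_t+g^\perp(X_t)\}-\Gamma_B .
$$

The sum $M_B$ is a martingale. Its increments are at most $b=C/(\rho_nnh^d)$, and its total conditional variance is at most $v=C/(nh^d)$. Freedman's (1975) inequality gives $P(|M_B|>\sqrt{2vx}+bx)\le2\exp(-x)$. Take $x=2\log n$ and use $\log n/(nh^d)\le\rho_n^2$. Then $\max_B|M_B|\le C\rho_n$, except with probability $C/n$.

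We bound $\Gamma_B$ in two ways. Directly, $|\Gamma_B|\le Ck\ell^{d+\alpha}/m\le C\ell^\alpha$. For the second bound, let $y_Q$ be the centre of $Q$. Since $w_t\in\mathcal P$, we have $\int_Qw_tg^\perp f=0$, and so
$$
\sum_t\int_Qw_tg^\perp f_t=\int_Qg^\perp(x)f(x)\sum_tw_t(x)Z_t(x,y_Q)\,dx .
$$
By summation by parts and Lemma 1, the inner sum is at most $Cm^{-1}S(x,y_Q)$ in absolute value on $\Omega$. Lemma 2 and Minkowski's inequality yield $\|\Gamma_B\mathbb I_\Omega\|_2\le C\ell^{\alpha+\gamma}n^{1/2-\kappa}$. As there are $h^{-d}$ windows,
$$
\big\|\max_B|\Gamma_B|\,\mathbb I_\Omega\big\|_2\le C\min\{h^{-d/2}\ell^{\alpha+\gamma}n^{1/2-\kappa},\ \ell^\alpha\}\le C\rho_n ,
$$
where the last step uses (3). Chebyshev's inequality completes the proof. ∎

**Proof of Theorem 1.** A function $u\in\mathcal C^s(2L)$ oscillates on a window by at most $\frac12\|u\|_\infty+Ch^s$. This is clear for $s\le1$. For $s>1$ it follows from the interpolation inequality $\|\nabla u\|_\infty\le C\|u\|_\infty^{1-1/s}$ and Young's inequality. Consequently,
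$$
\|u\|_\infty\le2\max_B|\bar u_B|+Ch^s. \tag{S3}
$$
Apply Lemma 3 with $g=\mu_1$ on $\mathcal T_-$ and $\mathcal T_+$. The terms $\Lambda_B(g)$ cancel in the difference. Since $\Delta_\mu$ is a candidate in the minimization, all window averages of $\widehat\Delta_\mu-\Delta_\mu$ are at most $4z\rho_n$ in absolute value. Now use (S3) and rescale $z$.

For the variance, take $g=\mu_1^2+\sigma_1^2\in\mathcal C^\alpha(C)$. The estimate $\widehat\Delta_\mu$ is bounded by $L$ and is known before $\mathcal T_{++}$ begins. So Lemma 3 applies there with $\Delta=\Delta_\sigma$ and $|e_t|\le C\|\widehat\Delta_\mu-\Delta_\mu\|_\infty$. The same argument concludes the proof. Only three events $\Omega$ are involved, one for each block. ∎

### The least favourable models

Let $\rho\ge c_0\rho_n^\circ$. From now on $h=C_1\rho^{1/s}$ for a large constant $C_1$, and the windows are $N\asymp h^{-d}$ disjoint cubes of side $h$ in $[1/8,3/8]^d$. Let $\ell$ be such that, for some $\iota'>0$,
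$$
n^{-2}\le\ell^d\le n^{-1},\qquad \varepsilon_n:=\rho\ell^{-\alpha}\log^2n\le n^{-\iota'},\qquad \varepsilon_n\ell^{-\gamma}N^{-1/2}=o(n^{1/2-\kappa}). \tag{S4}
$$
Then $N\to\infty$ and $\ell/h\to0$. Put $a=\ell^\alpha/\log n$ and $\lambda=4\sqrt{\log n}$, and fix $M\ge1$.

*Baseline and breaks.* Let $\chi_v$, $v\in\mathbb Z^d$, be the tensor B-splines of order $q=\lceil s\rceil+2$ with supports $\ell(v+[0,q]^d)$. They sum to one. Call $Q_v=\ell(v+(-1,q+1)^d)$ a *patch*. Let $u_v$ be a $[0,1]$-valued, $C/\ell$-Lipschitz function that equals one on the support of $\chi_v$ and vanishes off $Q_v$. Colour the patches by $v$ modulo $q+2$. There are $J=(q+2)^d$ colours, and almost every point lies in exactly one patch of each colour.

Let $\omega_v$ be iid $N(0,1)$ for patches contained in a window, and zero otherwise. Set $g=a\sum_v\omega_v\chi_v$. The event $\mathcal W=\{\max_v|\omega_v|\le\lambda\}$ has probability tending to one, and on it $g\in\mathcal C^\alpha(o(1))$.

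For each window take a smooth bump $0\le\beta_B\le\rho$, equal to $\rho$ on the middle third of $B$ and supported in its middle half, with $j$th derivatives $O(\rho h^{-j})$. Put $\delta_v=\beta_B(\ell v)/a$ for $Q_v\subset B$, and
$$
\Delta_B=a\sum_{Q_v\subset B}\delta_v\chi_v .
$$
Derivatives of a spline series are bounded by the corresponding difference quotients of its coefficients. So $\Delta_B\in\mathcal C^s(L)$ for large $C_1$, and $\|\Delta_B\|_\infty=\rho$.

*Observations.* The innovation $\eta_t$ has the following independent components:

- a point $U_t$, uniform on the left half $\{x_1<1/2\}$ of $\mathcal X$;
- standard Gaussian variables $\zeta_{t,0},\dots,\zeta_{t,J}$;
- $J$ uniform variables on $[0,1]$, one for each colour;
- for each window $B$, a *trigger* $T_{t,B}$, which is Bernoulli with mean $M/(nN)$.

Let $Q_v$ be the patch of colour $j$ containing $U_t$. By shifting and scaling $\zeta_{t,j}$, form a variable $Z_{t,j}$ with density $\psi_\vartheta$, where $\vartheta=a\omega_v\chi_v(U_t)$. We use three families $\psi_\vartheta$:
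$$
\text{(M) } N(\vartheta,1/J),\qquad \text{(V) } N\big(0,\max\{1/J+\vartheta,\,1/(2J)\}\big),\qquad \text{(E) } N(\vartheta,a^2).
$$
Each colour has a *gate* $I_{t,j}\in\{0,1\}$, generated from its uniform variable as described below. If all $J$ gates equal one, set $X_t=U_t$ and $Y_t=\sum_jZ_{t,j}$. Otherwise set $X_t=U_t+(1/2,0,\dots,0)$ and $Y_t=\zeta_{t,0}$. A *neutral* gate equals one with probability $p=2^{-1/J}$. When all gates are neutral, $X_t$ is uniform on $\mathcal X$.

*Episodes.* For each time $\tau$ and window $B$ we define an *episode*, which prescribes gates for the times $\tau<t\le\tau+n$ with $U_t\in B$. Patches not contained in $B$ get neutral gates. For a patch $Q_v\subset B$ of colour $j$, let $\varphi$ be the standard Gaussian density and put
$$
\mathcal L_v(\omega)=\varphi(\omega)\prod_{\tau-n<i\le\tau,\ U_i\in Q_v}\psi_{a\omega\chi_v(U_i)}(Z_{i,j}),\qquad R_v=\frac{\mathcal L_v(\omega_v-\delta_v)}{\mathcal L_v(\omega_v)} .
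$$
Using the episode's own gates, define recursively
$$
H_{v,t}=\prod_{\tau<i\le t}\Big\{1-u_v(U_i)\frac{I_{i,j}-p}{1-p}\Big\},\qquad G_{v,t}=R_v+(1-R_v)H_{v,t},
$$
$$
b_{v,t}=(R_v-1)H_{v,t-1}/G_{v,t-1}.
$$
If $U_t\in Q_v$, the gate $I_{t,j}$ equals one with probability $p\{1+u_v(U_t)b_{v,t}\}$. For either value of the gate, its likelihood ratio with respect to a neutral gate is then $G_{v,t}/G_{v,t-1}$. Note that $G_{v,\tau}=1$.

A cutoff ensures that these are probabilities. Let $\nu_{v,t}$ count the times $i\in(\tau-n,t)$ with $U_i\in Q_v$, and let $\bar\nu=\log n/\sqrt{\log\log n}$. We reset $b_{v,t}=0$ if $\nu_{v,t}>\bar\nu$, or if $\omega_v$ or one of the $\zeta_{i,j}$ entering $R_v$ exceeds $\lambda$ in absolute value.

When there is no reset, each factor of $R_v$ has logarithm at most $C\lambda\rho/a\le\varepsilon_n$ in absolute value, in all three families. Also $0\le H_{v,t-1}\le(1-p)^{-\nu_{v,t}}$ and $C^{\bar\nu}=n^{o(1)}$. Hence $G_{v,t-1}=1+o(1)$. In all cases,
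$$
|b_{v,t}|\le\varepsilon_nC^{1+\min(\nu_{v,t},\bar\nu)}=o(1). \tag{S5}
$$

Finally, if $U_t\in B$, the actual gates at time $t$ are those of the latest episode $(\tau,B)$ with $t-n\le\tau<t$ and $T_{\tau,B}=1$. If there is no such episode, or if $U_t$ lies in no window, they are neutral. For fixed $\omega$, the observation at time $t$ is a time-invariant function of $\eta_{t-2n+1},\dots,\eta_t$.

**Lemma 4.** *For each fixed $\omega\in\mathcal W$, the regressor satisfies Assumption 2. Family (M) gives the model with $\mu_1=g$ and $\sigma_1=1$. Family (V) gives the model with $\mu_1=0$ and $\sigma_1^2=1+g$. Both have no break, and their errors are standard Gaussian and satisfy Assumption 1.*

**Proof.** In (M) and (V), $\epsilon_t$ is a linear combination of the $\zeta_{t,j}$ whose coefficients have unit norm and depend only on $X_t$. These Gaussian variables are independent of $(\mathcal F_{t-1},X_t)$. This proves the claims about the errors.

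On the left half, $f_t(x)=\prod_v\{1+u_v(x)b_{v,t}\}$, where $b_{v,t}$ comes from the acting episode and is zero if there is none. At the translated point in the right half, the density is $2-f_t(x)$. By (S5), $1/2\le f_t\le3/2$. Since $f_t=1$ near the boundary of each half, it suffices to consider $x,y$ in the left half.

Clearly $\theta_i=0$ for $i\ge2n$. For $i<2n$, replacing $\eta_0$ can change $f_i(x)$ or $f_i(y)$ only in one of two cases.

1. A trigger at time $0$, original or replaced, equals one in a window containing $x$ or $y$.
2. Such a window has a trigger at a nonzero time in $[i-n,i)$, and $U_0$ or its replacement lies in a patch containing $x$ or $y$.

The union of these events has probability at most $CM/(nN)$, because $\ell^d\le1/n$. Let $\nu$ count the nonzero times $t\in(i-2n,i)$ at which $U_t$ lies in a patch containing $x$ or $y$. It is independent of both events and is binomial with bounded mean, so $EC^{2\nu}=O(1)$. By (S5), both $f_i$ and $f_i^*$ satisfy
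$$
|f_i(x)-1|\le\varepsilon_nC^{\nu+1},\qquad |f_i(x)-f_i(y)|\le\varepsilon_nC^{\nu+1}\min(1,|x-y|/\ell).
$$
Thus (S1) and (S4) give
$$
\theta_i\le C\sqrt M\,\varepsilon_n\ell^{-\gamma}(nN)^{-1/2}=o(n^{-\kappa}),
$$
which is below $Ai^{-\kappa}$ for all $i<2n$. A given window has an acting episode with probability at most $M/N$. The same bounds therefore give $\|f-1\|_{(\gamma)}\le CM\varepsilon_n\ell^{-\gamma}/N=o(1)$. ∎

Let $\mathbb P_0$ be the law of the sample, averaged over $\omega$. To define $\mathbb P_1$, keep the same regressors and errors. Choose independently a uniform integer $\tau\in[n/4,3n/4]$ and a uniform window $B$. After time $\tau$, add $\Delta_B$ to the mean in (M) and (E), or to the variance in (V). The definition off $\mathcal W$ is immaterial.

**Lemma 5.** *In all three families, the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is at most $M^{-1/2}+o(1)$.*

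**Proof.** *Step 1: one extra trigger.* In $\mathbb P_0$, set the trigger at an independent uniform $(\tau,B)$ equal to one. The likelihood ratio of the new trigger array is the number of triggers in $[n/4,3n/4]$ divided by its mean. The variance of this ratio is at most $3/M$, so the change costs at most $M^{-1/2}$ in total variation.

With probability $1-O(M/N)$, the original array has no trigger in $B$ during $[1-n,n]$. With probability $1-o(1)$, no patch contains more than $\bar\nu$ of the points $U_t$, $-2n<t\le n$. Indeed, there are $O(n^2)$ patches, and the chance for each is at most $(C/\bar\nu)^{\bar\nu}$. Condition on $(\tau,B)$, the triggers and all $U_t$, and assume that both events occur.

It remains to compare two scenarios in $B$.

- (I) The episode $(\tau,B)$ acts, and there is no break.
- (II) All gates are neutral, and each $\omega_v$ with $Q_v\subset B$ becomes $\omega_v+\delta_v$ after $\tau$.

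Scenario (II) gives the conditional law under $\mathbb P_1$, apart from the event $\mathcal W^c$. Observations with $U_t\notin B$ are independent of those with $U_t\in B$ and have the same law in both scenarios.

*Step 2: an exact identity.* For a patch $Q_v$ of colour $j$, record the following variables at the times when $U_t\in Q_v$: the $Z_{t,j}$ with $\tau-n<t\le\tau$, the gates $I_{t,j}$ with $1\le t\le n$, and the $Z_{t,j}$ with $\tau<t\le n$ and $I_{t,j}=1$. Records of different patches are independent. Together with the $\zeta_{t,0}$, they determine the sample. Only patches contained in $B$ differ between the scenarios.

Fix such a patch and drop the index $v$. Let $\mathcal L^+(\omega)$ be the likelihood of its recorded $Z_{t,j}$ with $t>\tau$. Ignore the cutoff for the moment. The likelihood ratios of the gates telescope. So, up to the probability of the gates under neutrality, the record in (I) has density
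$$
\int\mathcal L(\omega)G_n\,\mathcal L^+(\omega)\,d\omega
=\int\mathcal L(\omega-\delta)\mathcal L^+(\omega)\,d\omega+H_n\int\{\mathcal L(\omega)-\mathcal L(\omega-\delta)\}\mathcal L^+(\omega)\,d\omega .
$$
The second term always vanishes. If some recorded $Z_{t,j}$ with $t>\tau$ has $\chi(U_t)>0$, then $u(U_t)=I_{t,j}=1$ and so $H_n=0$. Otherwise $\mathcal L^+$ is constant in $\omega$, and the integral is zero by translation invariance. The first term equals $\int\mathcal L(\omega)\mathcal L^+(\omega+\delta)\,d\omega$, which is the density in (II).

*Step 3: the cutoff.* Step 2 describes a signed measure for $\omega$ and the record, whose marginal for the record is the law in (II). It agrees with the true law in (I) off the event $F$ that $|\omega|$, or one of the $|\zeta_{i,j}|$ entering $R$, exceeds $\lambda$. Under neutral gates, $H_n$ is nonnegative with mean one. Hence the two laws of the record differ by at most
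$$
P(F)+E\{(R+|1-R|)\mathbb I_F\}\le2P(F)+2E(R\,\mathbb I_F).
$$
Under the original law and under its tilt by $R$, each variable defining $F$ is conditionally Gaussian with mean $o(1)$ and variance $1+o(1)$. The bound is therefore $O(n^{-6})$. Summing over the patches completes the proof. ∎

**Proof of Theorem 2.** (a) Take iid uniform regressors, independent Gaussian errors, $\mu_1=0$, $\sigma_1=1$ and $\rho=c_0\rho_n^\circ$. Let $\mathcal E_B$ be the likelihood ratio for the break $\beta_B$ at time $\lfloor n/2\rfloor$. Under the null, $E\mathcal E_B\mathcal E_{B'}=1$ for $B\ne B'$. Also $E\mathcal E_B^2\le\exp(Cn\rho^2h^d)\le\sqrt N$ if $c_0$ is small. Thus $N^{-1}\sum_B\mathcal E_B\to1$ in $L^2$, which proves the claim.

(b) By (a), we may assume that $\rho\ge c_0\rho_n^\circ$. Take $\ell=n^{-1/d}$. Then $\varepsilon_n\le n^{-\iota}\log^2n$, and
$$
\varepsilon_n\ell^{-\gamma}N^{-1/2}\le C\rho^{1+d/(2s)}n^{(\alpha+\gamma)/d}\log^2n\le Cn^{1/2-\kappa}(\log n)^{-d/s}.
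$$
So (S4) holds. Use family (M) for the mean and (V) for the variance. By Lemma 4, after conditioning on $\mathcal W$, the laws $\mathbb P_0$ and $\mathbb P_1$ are mixtures of admissible null and alternative models. Lemma 5 gives $\liminf\mathcal R_n(\rho)\ge1-M^{-1/2}$, and $M$ is arbitrary. ∎

**Proof of Theorem 3.** (a) Use family (E), with $\rho$ and $\ell$ as in the last proof. Here $a=1/\log n$. Divide the left half into $n^3$ slabs of equal volume. For $j=1,\dots,J$, let $\zeta_j(\cdot)$ be constant on each slab, with iid standard Gaussian values drawn as part of the prior. Replace $\zeta_{t,j}$ by $\zeta_j(U_t)$.

The $O(n)$ relevant points $U_t$ lie in distinct slabs with probability $1-O(1/n)$. So Lemma 5 still holds for the mixtures. The verification of Assumption 2 is unchanged, since (S5) holds for all values of the $\zeta$'s.

Put $\tilde g=g+a\sum_j\zeta_j$ on the left half and $\tilde g=0$ on the right half. With prior probability tending to one, $\|\tilde g\|_\infty=O(a\lambda)=o(1)$. After the responses in the right half are set to zero, the two mixtures have responses $\tilde g(X_t)$ and $\tilde g(X_t)+\Delta_B(X_t)\mathbb I\{t>\tau\}$. Now replace each response $y$ by $y+\epsilon_t$ for the mean problem, or by $\max(1+y,0)^{1/2}\epsilon_t$ for the variance problem, using new independent Gaussian errors. This cannot increase the total variation distance. The resulting models are exogenous, with bounded baseline $\tilde g$ or $1+\tilde g$.

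(b) Use family (M) or (V), with
$$
\rho=n^{-s/(2s+d)+\iota},\qquad \ell^d=n^{-1-\iota(3+d/s)}.
$$
Then $\varepsilon_n=n^{\alpha/d-s/(2s+d)+O(\iota)}$ and $\varepsilon_n\ell^{-\gamma}N^{-1/2}=n^{(\alpha+\gamma)/d-1/2+O(\iota)}$. Since both inequalities in (1) fail, (S4) holds for small $\iota$.

Modify the construction by replacing $R_v$ with $\varphi(\omega_v-\delta_v)/\varphi(\omega_v)$ and removing the $\zeta$'s from the cutoff. The regressor no longer depends on any $\zeta_{t,j}$, so it is exogenous. Bound (S5), and hence Lemma 4, remain valid. It suffices to show that the modification changes each mixture by $o(1)$ in total variation.

Condition on everything except the uniform variables that generate the gates. With probability $1-o(1)$, no relevant cutoff occurs and no window has two triggers in $[1-n,n]$. On this event, the two versions of $R_v$ differ only if $Q_v$ contains some $U_i$ with $\tau-n<i\le\tau$. They then differ by at most $C\rho\lambda^2\bar\nu$. Moreover,
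$$
\partial b_{v,t}/\partial R_v=H_{v,t-1}/G_{v,t-1}^2\le n^{o(1)}.
$$
All gate probabilities are $p+o(1)$. By the chain rule, each affected gate therefore contributes at most $\rho^2n^{o(1)}$ to the Kullback–Leibler divergence between the two laws of the episodes' gates.

An affected gate requires two points in the same patch of a triggered window, one up to the trigger time and one after it. The expected number of such pairs is at most $CMn^2h^d\ell^d$. The expected divergence on the event above is thus at most
$$
n^{2+o(1)}\rho^{2+d/s}\ell^d=n^{-\iota+o(1)}.
$$
Pinsker's inequality and Lemma 5 now give $\liminf\mathcal R_n^{\rm ex}(\rho)\ge1-M^{-1/2}$ for every $M$. ∎

**Proof of Corollary 2.** If $\alpha\ge sd/(2s+d)$, then $\ell_n^\alpha\le\rho_n^\circ$. If $\kappa\ge1-(\alpha+\gamma)/d$, then $n^{1/2-\kappa}\ell_n^{\alpha+\gamma}\le(\log n/n)^{1/2}$ for large $n$. In the case of equality this uses $(\alpha+\gamma)/d=1-\kappa<1/2$. So (1) implies $\rho_n=\rho_n^\circ$, and Corollary 1 gives sufficiency in (a). Theorem 3(b) gives necessity.

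For (b), $\rho_n$ equals $n^{-e}$ up to a power of $\log n$, so Corollary 1 gives the upper bound. The lower bound follows from Theorem 2(a) when $e=s/(2s+d)$, and from Theorems 2(b) and 3(a) otherwise. ∎
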